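# Derandomizing and Dequantizing Exact Learning: the Price is the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many membership queries an exact learner can save by using randomness or quantum access to the teacher. Known bounds on these savings depend on the logarithm of the size of the hypothesis class. We show that the VC dimension $d$ can take its place. A class that is learnable with $R$ randomized queries is learnable with $O(dR\log^3R)$ deterministic queries. A class that is learnable with $Q$ quantum queries is learnable with $O(dQ^2)$ randomized queries, and with $O(dQ^2\log Q)$ deterministic queries. The last two bounds are tight up to absolute constants, and the first is tight up to a factor of $\log^2R$. The derandomization is constructive. It gives a polynomial-time $O(d\log^4\mathrm{OPT})$-approximation for the minimum-height decision tree problem.

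## 1 Introduction

In exact learning with membership queries (Angluin, 1988), a learner knows a class $\mathcal H$ of $n$ labelings of a pool of $m$ points. It must identify an unknown target $h\in\mathcal H$ by asking for the labels of few points. Let $D$, $R$ and $Q$ be the optimal worst-case numbers of queries of deterministic, bounded-error randomized, and bounded-error quantum learners. A basic problem is to determine how far apart these quantities can be.

The classical answer comes from the greedy learner, which always splits the remaining hypotheses as evenly as it can. The analyses of Bshouty et al. (1996) and Servedio and Gortler (2004) give

$$D=O(R\log n),\qquad D=O(Q^2\log n).\tag{1}$$

Arunachalam et al. (2021) proved the sharper randomized bound $R=O(Q^2\log n/\log Q)$. Aaronson and Ben-David (2016) proved $R=O(Q^2\log n)$ for computing any Boolean function of the target. Recently, Arunachalam, Gilani and Mande (2026) constructed classes with a cubic gap between quantum and randomized learning.

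The factor $\log n$ in these bounds is not a lower-order term. It can be as large as the query complexity itself, even for thresholds on a line. Thus (1) leaves room for a quadratic randomized speedup and a cubic quantum speedup on classes of constant VC dimension. In passive learning, $\log n$ can be replaced by the VC dimension $d$. Does the same hold for the comparison of adaptive query learners? Sauer's lemma only replaces $\log n$ by $d\log m$, and $m$ can be exponential in the number of queries.

In the first part of this work we answer this question positively. We prove three bounds, none of which depends on $n$ or $m$:

1. $D=O(dR\log^3R)$.
2. $D=O(dQ^2\log Q)$.
3. $R=O(dQ^2)$.

On classes of bounded VC dimension, randomness therefore saves at most a polylogarithmic factor, and the quadratic speedup of Grover search is the largest possible quantum speedup over randomized learning. The bounds also hold for computing any function of the target. In particular, they hold for every partial Boolean function, with $d$ the VC dimension of its domain.

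The factor $\log n$ also appears in the problem of *computing* a good deterministic learner, that is, a decision tree of nearly minimum height. The greedy tree is an $O(\log n)$-approximation (Arkin et al., 1993; see Szyfelbein, 2026, for a recent account). For general classes it is NP-hard to do better (Laber and Nogueira, 2004). Bshouty and Makhoul (2018) bound the ratio by the extended teaching dimension, which can be as large as the optimum. For hitting set, Brönnimann and Goodrich (1995) showed that bounded VC dimension allows a ratio that is logarithmic in the optimum. We obtain an adaptive counterpart of their result, with ratio $O(d\log^2D\,(\log\log n)^2)$. When $D$ is polylogarithmic in $n$, this ratio is $O(d(\log\log n)^4)$.

Our proofs rest on a dichotomy. Either a recursive use of $\epsilon$-nets gives a good deterministic learner, or there is a random target that can be revealed in stages so that each individual label is easy to forecast, while the target itself remains undetermined. We then show that such forecasts, at suitably interleaved accuracies, predict the output of every classical or quantum algorithm that makes few queries. This excludes the second alternative.

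Several ingredients are borrowed. The combination of nets and reweighting follows Clarkson (1995) and Brönnimann and Goodrich (1995), with the multiplicative-weights analysis of Freund and Schapire (1999). Our classical simulation checks and rewinds at several scales, as in the interactive coding scheme of Schulman (1992). Our quantum simulation combines the hybrid estimate of Bennett et al. (1997) with iterative refinement for linear systems (Wilkinson, 1963).

In the second part of this work we give lower bounds. They show that bounds 2 and 3 are optimal in $d$ and $Q$ simultaneously, and that bound 1 cannot be improved below $dR\log R$.

## 2 On the obstacles to removing the class size

One might hope to prove these bounds by a better analysis of the greedy learner. The following variant of examples of Dasgupta (2004) and Li et al. (2020) rules this out.

**Example 1.** A hypothesis is a pair $(a,b)\in[2w]\times[w]^r$. There are two kinds of points. A point of the first kind is a string $y$, and it is positive if $y$ is a prefix of $b$. A point of the second kind is a pair $(i,z)$, and it is positive if $a=i$ and $b\le z$ in lexicographic order. For two points of the same kind, the sets of hypotheses that label them positively are nested or disjoint. Hence the VC dimension is at most 2.

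Using points of the second kind, a learner can search for $a$ and then find $b$ by binary search. Thus $D=O(w+r\log w)$ and $Q=O(\sqrt w+r\log w)$. However, as long as $b$ is unknown, testing a candidate for its next symbol splits off at least a $1/w$ fraction of the hypotheses, while a point of the second kind splits off at most a $1/(2w)$ fraction. The greedy learner therefore finds $b$ symbol by symbol, and makes at least $r(w-1)$ queries in the worst case. This is $\Omega(D^2/\log D)$ for $r=\lceil w/\log w\rceil$, and $\Omega(Q^3/\log Q)$ for $r=\lceil\sqrt w/\log w\rceil$.

Another approach is to fix a few random seeds of a randomized learner and take a majority vote. A union bound shows that $O(\log n)$ seeds suffice. But the success of a seed depends on many adaptively chosen labels, so the VC dimension of $\mathcal H$ does not bound the VC dimension of the sets of successful seeds.

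Finally, one can simulate the learner one query at a time, using a net to predict the answer to its next random query. To keep the total error small, each prediction needs error $O(1/R)$, or $O(1/Q^2)$ in the quantum case. This costs about $dR^2$ or $dQ^3$ queries. We will instead make many inaccurate predictions, and correct them using a few accurate ones.

## 3 Definitions and Preliminaries

Let $X$ be a pool of $m\ge3$ points, and let $\mathcal H\subseteq\{0,1\}^X$ be a class of $n\ge2$ hypotheses with VC dimension at most $d$. All implied constants are absolute. In asymptotic bounds, $\log z$ stands for $\max\{1,\log_2z\}$.

A deterministic learner is a binary decision tree whose internal nodes query points of $X$. A randomized learner with $q$ queries is a distribution over trees of depth at most $q$. A quantum learner with $q$ queries prepares the state $U_qO_h\cdots U_1O_h\psi_0$ and applies a projective measurement. Here $\psi_0$ is a unit vector, the $U_t$ are unitary, and $O_h|x,c,w\rangle=|x,c\oplus h(x),w\rangle$.

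For a non-constant function $F$ on $\mathcal H$, let $D_F$, $R_F$ and $Q_F$ be the least numbers of queries with which a learner of each type outputs $F(h)$ for every $h\in\mathcal H$. Randomized and quantum learners may err with probability $1/3$. We omit the subscript when $F$ is the identity. Note that $\log_2n\le D\le n-1$.

A set $S\subseteq X$ partitions any $V\subseteq\mathcal H$ into nonempty *cells*, according to the labels on $S$. Given a distribution $\nu$ on $X$, we call $S$ an *$\epsilon$-net* if any two hypotheses that agree on $S$ disagree on a set of $\nu$-measure at most $\epsilon$. We use two standard results. The first is the $\epsilon$-net theorem, applied to symmetric differences of hypotheses, which have VC dimension $O(d)$.

**Lemma 2** (Haussler and Welzl, 1987; Blumer et al., 1989). *For every $\nu$ and $\epsilon\in(0,1)$, a sample of $O((d/\epsilon)\log(1/\epsilon))$ independent draws from $\nu$ is an $\epsilon$-net with probability at least $1/2$.*

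**Lemma 3** (Haussler, Littlestone and Warmuth, 1994). *There is a prediction rule with the following guarantee for every $\nu$ and $h\in\mathcal H$. Given $s$ independent draws from $\nu$ labeled by $h$, it mislabels a fresh draw with probability at most $2d/(s+1)$, where the probability is over all the draws.*

A *schedule* is a sequence $\Sigma=(\epsilon_1,\dots,\epsilon_L)$ of numbers in $(0,1)$. Its *length* is $L$, and its *weight* is $\|\Sigma\|=\sum_i1/\epsilon_i$.

**Definition 4.** A *$\Sigma$-forecast* consists of a random target $h\in\mathcal H$ on a finite probability space, $\sigma$-algebras $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$, and random labelings $f_1,\dots,f_L\in\{0,1\}^X$, such that each $f_i$ is $\mathcal F_i$-measurable and

$$\mathbb P[f_i(x)\ne h(x)\mid\mathcal F_{i-1}]\le\epsilon_i\qquad\text{for all }i\in[L],\ x\in X.\tag{2}$$

A random variable is *known at the start* if it is $\mathcal F_0$-measurable, and *known at the end* if it is $\mathcal F_L$-measurable.

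Since (2) is conditional, it also applies to a random point $x$ that is known before step $i$. We do not require $\mathcal F_0$ to be trivial, so any block of consecutive steps of a forecast is itself a forecast.

## 4 Results for VC Classes

We start with the dichotomy. A *goal* declares some subsets of $\mathcal H$ to be *finished*, and assigns to each nonempty unfinished set $W$ a distribution $P_W$ on $W$. The following lemma is proved in Section 5.

**Lemma 5.** *For every nonempty $V\subseteq\mathcal H$, every goal and every schedule $\Sigma$, at least one of the following holds.*

*(a) Some decision tree of depth $O(d\|\Sigma\|\log\|\Sigma\|)$ partitions $V$ into finished sets.*

*(b) There is a $\Sigma$-forecast and a random nonempty unfinished set $W\subseteq V$, known at the end, such that the law of $h$ given $\mathcal F_L$ is $P_W$.*

The next two lemmas show that forecasts predict the behavior of adaptive algorithms. For a node $v$ of a decision tree, let $V_v$ be the set of hypotheses in $V$ that reach $v$.

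**Lemma 6.** *For all integers $1\le T\le q$ there is an explicit schedule $\Sigma$, of length at most $16T$ and weight $O(q\log^2T)$, with the following property. For every $\Sigma$-forecast whose target lies in $V\subseteq\mathcal H$, and every decision tree of depth at most $q$, there is a node $v$, known at the end, such that with probability at least $7/8$ both of the following hold:*

- *$h\in V_v$.*
- *Either $v$ is a leaf, or $v$ has depth at least $T$ and $|V_v|\le2^{-T}|V|$.*

**Lemma 7.** *For every $q\ge1$ there is a schedule $\Sigma$ of weight $O(q^2)$ with the following property. If $Q_F\le q$, then in every $\Sigma$-forecast some random variable that is known at the end equals $F(h)$ with probability at least $7/8$.*

We outline the ideas here, and give complete proofs in Appendices A and B. In the classical case, we predict two consecutive segments of the computation recursively. We then check both against a more accurate forecast, and discard everything from the first discrepancy onward. The check resets the error probability, and each scale loses only a small fraction of the progress.

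A quantum computation has no first wrong answer to rewind to. Instead, we view its sequence of states as the solution of a linear system, and use a more accurate forecast to estimate the residual of an approximate solution. By linearity, the residual can be passed to the same solver. Simulating 16 times as many queries then takes 128 recursive calls. Since $128<16^2$, the total weight is quadratic.

We can now derive the main bounds.

**Theorem 8.** *For every non-constant function $F$ on $\mathcal H$,*

$$D_F=O\big(d\,R_F\log R_F\cdot\log^2\min\{R_F,\log n\}\big)\qquad\text{and}\qquad D_F=O\big(d\,Q_F^2\log Q_F\big).$$

*Proof.* Call $W$ finished if $F$ is constant on $W$. Otherwise, let $P_W$ be uniform on two members of $W$ with different values of $F$. We apply Lemma 5 with $V=\mathcal H$. In case (a) the tree computes $F$. In case (b), every guess that is known at the end equals $F(h)$ with probability at most $1/2$. It therefore suffices to exclude case (b) for schedules of the appropriate weight.

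For the second bound, Lemma 7 with $q=Q_F$ excludes case (b) directly.

For the first bound, take the schedule of Lemma 6 with $q=R_F$ and $T=\min\{q,\lfloor\log_2n\rfloor+1\}$, and suppose that (b) holds. By averaging, some tree of depth at most $q$ outputs $F(h)$ with probability at least $2/3$ under the law of $h$. Let $v$ be the node that Lemma 6 provides for this tree.

On the event described in that lemma, $v$ is a leaf. Indeed, if $T=q$ then every node of depth $T$ is a leaf, and if $T>\log_2n$ then $1\le|V_v|\le2^{-T}n$ is impossible. The output at $v$ is therefore correct with probability at least $2/3-1/8>1/2$, a contradiction. ∎

If the classical learner may use randomness, the logarithm in the quantum bound can be removed. We prove this in Section 5.2.

**Theorem 9.** *For every non-constant function $F$ on $\mathcal H$, $R_F=O(d\,Q_F^2)$.*

The derandomization also applies to approximate learning under a known distribution.

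**Corollary 10.** *Let $\mu$ be a distribution on $X$. Suppose that a randomized learner with $q\ge1$ queries achieves $\mu$-error at most $\gamma$ with probability at least $2/3$, for every target. Then a deterministic learner with $O(dq\log^3q)$ queries achieves $\mu$-error at most $2\gamma$ for every target.*

*Proof.* Call $W$ finished if its $\mu$-diameter is at most $2\gamma$. Otherwise, let $P_W$ be uniform on two members at distance greater than $2\gamma$. No classifier is within $\gamma$ of both, so the argument for Theorem 8, with $T=q$, excludes case (b). The learner outputs any member of the finished set that it reaches. ∎

Lastly, a nearly optimal deterministic learner can be found efficiently. The proof is in Section 5.1.

**Theorem 11.** *There is a randomized algorithm that receives $d$ and the $n\times m$ label matrix of $\mathcal H$, and always outputs a decision tree that identifies every target and has depth*

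$$O\big(d\log^2D\,(\log\log n)^2\big)\cdot D=O(d\log^4D)\cdot D.$$

*Its expected running time is $(nm)^{O(1)}$, with an exponent that does not depend on $d$.*

## 5 The ReNet algorithm

Our algorithm, *Recursive Nets* or ReNet, is listed as Algorithm 1. It either returns a tree, or fails and returns a distribution over hypotheses. It uses the distributions from failed recursive calls to raise the weights of the points that its current net predicts poorly.

> **Algorithm 1:** ReNet$(V,(\epsilon_1,\dots,\epsilon_L))$
>
> 1. If $L=0$, return a single leaf if $V$ is finished, and otherwise fail with $P_V$.
> 2. Set $M=\lceil3\ln(m)/\epsilon_1\rceil$, and $w_1(x)=1$ for all $x\in X$.
> 3. For $j=1,\dots,M$:
>    - Let $\nu_j$ be proportional to $w_j$. Find an $(\epsilon_1/3)$-net $S_j$ for $\nu_j$, of the size given in Lemma 2.
>    - Call ReNet$(V',(\epsilon_2,\dots,\epsilon_L))$ for every cell $V'$ of $V$ induced by $S_j$.
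>    - If no call fails, return the tree that queries $S_j$ and continues with the tree of the resulting cell.
>    - Otherwise, let $V_j$ be a cell whose call failed, and let $P_j$ be the distribution it returned. Pick any $g_j\in V_j$.
>    - For all $x$, set $\ell_j(x)=\mathbb P_{h\sim P_j}[h(x)\ne g_j(x)]$ and $w_{j+1}(x)=w_j(x)(1+\ell_j(x))$.
> 4. Fail with $\frac1M\sum_jP_j$.

*Proof (of Lemma 5).* A returned tree partitions $V$ into finished sets. Its depth is $\sum_iO((d/\epsilon_i)\log(1/\epsilon_i))$. Since $1/\epsilon_i\le\|\Sigma\|$ for all $i$, this gives (a).

We prove by induction on $L$ that if ReNet fails with $P$, then (b) holds for a forecast in which $\mathcal F_0$ is trivial and $h$ has law $P$. For $L=0$, take $W=V$ and $h\sim P_V$.

Let $L\ge1$. The distribution $P_j$ is supported on $V_j$, and all members of $V_j$ agree with $g_j$ on the net $S_j$. Hence $\mathbb E_{x\sim\nu_j}\ell_j(x)\le\epsilon_1/3$, so each iteration multiplies the total weight by at most $1+\epsilon_1/3$. Since $2^\ell\le1+\ell$ for $\ell\in[0,1]$, every $x$ satisfies

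$$2^{\sum_j\ell_j(x)}\le w_{M+1}(x)\le m\,e^{M\epsilon_1/3}\le e^{2M\epsilon_1/3}.$$

As $\ln2>2/3$, it follows that

$$\frac1M\sum_{j=1}^M\ell_j(x)\le\epsilon_1\qquad\text{for all }x\in X.\tag{3}$$

Now draw $J$ uniformly from $[M]$, and set $\mathcal F_1=\sigma(J)$ and $f_1=g_J$. Given $J$, generate the target, the set $W$ and the remaining $L-1$ steps according to the forecast that the induction hypothesis provides for $V_J$.

Condition (2) for the first step is exactly (3). Condition (2) for the later steps, and the conditional law of $h$ at the end, are inherited because all later $\sigma$-algebras contain $\sigma(J)$. Finally, $h$ has law $\frac1M\sum_jP_j$. ∎

### 5.1 A Polynomial-Time Implementation

The running time of ReNet is exponential in the length of the schedule. We therefore use short schedules, each of which only shrinks the set of remaining hypotheses by a prescribed factor. Dereniowski et al. (2017) trade approximation for time in a similar way for search in weighted trees.

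*Proof (of Theorem 11).* Let $q\ge\max\{4,\log_2n\}$ be a power of two, and set

$$T=1+\lceil\log_2n/\log_2q\rceil\le q.$$

Let $\Sigma$ be the schedule of Lemma 6. A *phase* on a set $V$ runs ReNet$(V,\Sigma)$ with the following goal: $W$ is finished if $|W|\le\max\{1,2^{1-T}|V|\}$, and otherwise $P_W$ is uniform on $W$.

*A phase does not fail if $q\ge D$.* Suppose that it fails, so that case (b) of Lemma 5 holds. Apply Lemma 6 to an optimal identification tree. We obtain a set $V_v$, known at the end, such that with probability at least $7/8$,

$$h\in V_v\qquad\text{and}\qquad|V_v|\le\max\{1,2^{-T}|V|\}\le|W|/2.$$

But given $\mathcal F_L$, the target is uniform on $W$. This event thus has probability at most $1/2$, a contradiction.

*Depth.* Run a phase on $\mathcal H$, then on each set of the resulting partition, and so on. Since $(T-1)\log_2q\ge\log_2n$, only singletons remain after $\log_2q$ rounds of phases. We start from the smallest admissible $q$, and restart with $2q$ whenever a phase fails. The final value satisfies $q\le\max\{4,2D\}$. Each round adds depth $O(dq\log q\log^2T)$, and $T=O(\log n)$. This gives the stated bound.

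*Running time.* The schedule has length $L\le16T$, and each call of ReNet makes at most $\bar M=4\|\Sigma\|\ln m$ iterations. The recursive calls of one iteration partition the current set. Hence the sets at recursion depth $i$ have total size at most $n\bar M^i$. Using $(\ln m)^L\le L!\,m$, the number of calls in a phase is at most

$$(L+1)\,n\bar M^L\le(L+1)\,nm\,(4L\|\Sigma\|)^L=nm\,q^{O(T)}.$$

This is polynomial, because $q^T\le q^2n$ and $q\le2n$.

A candidate net can be verified by inspecting all pairs of hypotheses, and by Lemma 2 the expected number of attempts is at most two. The returned probabilities have a common denominator dividing $n!$ times the product of the iteration bounds of the levels, so all numbers have polynomially many bits. Finally, for each value of $q$ there are at most $n\log_2q$ phases. ∎

### 5.2 Saving a Logarithm with Randomization

When the target is drawn from a known distribution, the learner can produce a forecast itself.

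*Proof (of Theorem 9).* Fix a distribution $P$ on $\mathcal H$ and $\epsilon\in(0,1)$, and let $s=\lceil2d/\epsilon\rceil$. For $S\in X^s$ and $x\in X$, let $e(S,x)$ be the probability, over $h\sim P$, that the $P$-weighted majority vote of the cell of $h$ mislabels $x$.

Among all rules that see only the labels of $S$, the majority vote has the least error under $P$. Lemma 3 therefore gives $\mathbb E_{S\sim\nu^s,\,x\sim\nu}\,e(S,x)\le\epsilon$ for every $\nu$. By the minimax theorem, there is a single distribution over $S$ such that $\mathbb E_S\,e(S,x)\le\epsilon$ for all $x$.

Let $\Sigma$ be the schedule of Lemma 7 for $q=Q_F$, and draw $h$ from an arbitrary prior. At step $i$, the learner applies the construction above to its current posterior, with $\epsilon=\epsilon_i$. It draws $S$, queries it, and lets $f_i$ be the majority vote. Taking $\mathcal F_i$ to be the history up to step $i$, we obtain a $\Sigma$-forecast.

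By Lemma 7, the learner can now output $F(h)$ with probability at least $7/8$. It has made at most $3d\|\Sigma\|=O(dQ_F^2)$ queries. Since the prior was arbitrary, a second application of the minimax theorem gives a randomized learner with the same guarantee for every target. ∎

## 6 Lower Bounds: A Comparison of the Three Models

We now show that the factor $d$, and the logarithm in the deterministic bounds, are necessary.

**Theorem 12.** *For every $d\ge21$ and every sufficiently large integer $t$, depending on $d$:*

1. *Some class of VC dimension at most $d$ has $R=O(t)$, $Q=O(\sqrt t)$ and $D=\Omega(dt\log t)$.*
2. *Some class of VC dimension at most $d$ has $Q=O(\sqrt t)$ and $R=\Omega(dt)$.*

In both classes the target becomes easy to identify once a suitable positive point is found. This is in the spirit of cheat sheets (Aaronson, Ben-David and Kothari, 2016), which are also used by Arunachalam, Gilani and Mande (2026). We need a version that keeps the VC dimension small.

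Given a list of sets $A_1,\dots,A_n\subseteq X_0$, its *indexed class* consists of the hypotheses on $X_0\times[n]$ defined by

$$h_i(x,z)=1\iff x\in A_i\text{ and }i\le z.$$

The query $(x,n)$ tests whether $x\in A_i$. Once such an $x$ is found, binary search over $z$ finds $i$ with $\lceil\log_2n\rceil$ queries.

Indexing increases the VC dimension by at most one. To see this, take a shattered set, and consider the hypotheses that are positive on a point of this set with the smallest $z$. These hypotheses satisfy the condition $i\le z$ at all the other points. Hence the first coordinates of the other points are distinct and are shattered by the sets $A_i$.

*Proof (of Theorem 12).*

**Part 1.** We use a random set system, as in the $\epsilon$-net lower bound of Komlós, Pach and Woeginger (1992). Let $k=\lfloor(d-1)/5\rfloor\ge4$ and $N=\lceil16kt\ln t\rceil$. Draw $t^k$ subsets of $[N]$, including each element independently with probability $1/t$. The following statements all hold with probability tending to one as $t\to\infty$.

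- *Every set has at least $N/(2t)$ elements.* By the Chernoff bound, this fails with probability at most $t^ke^{-N/(8t)}\le t^{-k}$.
- *No two sets share $5k$ elements.* This fails with probability at most $t^{2k}(N/t^2)^{5k}$, which is at most $t^{-k/2}$ for large $t$.
- *Every $S\subseteq[N]$ with $|S|\le\frac k4t\ln t$ is disjoint from one of the sets.* A random set avoids $S$ with probability at least $e^{-2|S|/t}\ge t^{-k/2}$. The statement thus fails with probability at most $2^N\exp(-t^{k/2})$.

Fix such a system, add the empty set, and take the indexed class. By the second statement, the system shatters no $5k+1$ points. The class therefore has VC dimension at most $5k+1\le d$.

If the target set is nonempty, then one of its elements can be found with probability $2/3$ using $O(t)$ random queries, or $O(\sqrt t)$ quantum queries (Brassard et al., 2002). Binary search takes another $O(k\log t)$ queries, which is $O(\sqrt t)$ for large $t$. If no element is found, the learner outputs the empty hypothesis.

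On the other hand, after at most $\frac k4t\ln t$ negative answers, both the empty hypothesis and some other hypothesis remain consistent. Hence $D=\Omega(dt\log t)$.

**Part 2.** Let $k=\lfloor(d-1)/3\rfloor$, and let $p\in[t,2t]$ be a prime. Fix distinct elements $\alpha_y,\beta_y\in\mathbb F_p$ for $y\in\mathbb F_2^k$. For each $a\in\mathbb F_2^k$ and each polynomial $g$ over $\mathbb F_p$ of degree less than $2k$, let

$$A_{a,g}=\{(\alpha_y,g(\alpha_y)):\langle a,y\rangle=1\}\cup\{(\beta_a,g(\beta_a))\}.$$

Take the indexed class, restricted to points of the forms $((\alpha_y,j),n)$ and $((\beta_y,j),z)$. The hypotheses remain distinct. Any $2k$ elements of $A_{a,g}$ determine $g$, and only $2^k$ values of $a$ then remain. Thus the sets have VC dimension at most $3k$, and the class has VC dimension at most $3k+1\le d$.

*The quantum learner.* For each $y$, the number of $j$ with $(\alpha_y,j)\in A_{a,g}$ is zero or one, according to $\langle a,y\rangle$. Exact amplitude amplification distinguishes these cases with certainty using $O(\sqrt p)$ queries (Brassard et al., 2002). Running it coherently and uncomputing implements $|y\rangle\mapsto(-1)^{\langle a,y\rangle}|y\rangle$. One application of this map reveals $a$ (Bernstein and Vazirani, 1997). Another search finds $g(\beta_a)$, and binary search identifies the target. Thus $Q=O(\sqrt p+k\log p)=O(\sqrt t)$.

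*The classical lower bound.* Let $(a,g)$ be uniform, and consider a deterministic learner with $q=\lfloor kp/100\rfloor$ queries. We convert it into a procedure that outputs a guess for $a$ and makes at most $q$ *probes* of the form "is $g(\xi)=j$?". The procedure never repeats a probe, and never probes $\xi$ after a success at $\xi$. After a success at $\alpha_y$ it is told $\langle a,y\rangle$. After a success at $\beta_y$ it is told whether $a=y$, and if so it stops and outputs $y$. Until then, it can answer all the learner's queries.

Let $E$ be the event that at most $k/4$ probes succeed. For fixed $g$, the procedure produces at most $2^{k/4}$ different outputs on $E$. Its success probability is therefore at most $\mathbb P[E^c]+2^{-3k/4}$.

To bound $\mathbb P[E^c]$, fix $a$, and suppose first that $g$ is a uniformly random function. A probe at an element that was probed at most $p/2$ times before succeeds with probability at most $2/p$. At most $2q/p$ elements are probed more often than that. The expected number of successes is thus at most $4q/p\le k/25$, and Markov's inequality gives $\mathbb P[E^c]\le0.16$.

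We now compare a random function with a random polynomial. Consider a leaf of the procedure with $i\le k/4$ successful probes. Expand its probability by inclusion–exclusion over its unsuccessful probes. By the Bonferroni inequalities, the probability lies between the truncations at orders $k-1$ and $k$. Every term of these truncations involves at most $2k$ values of $g$, so the truncations are the same in both models. They differ from each other by at most $\binom qkp^{-i-k}$.

There are at most $\binom qi$ leaves with $i$ successes. Hence the two values of $\mathbb P[E]$ differ by at most

$$\sum_i\binom qip^{-i}\cdot\binom qkp^{-k}\le e^{q/p}\Big(\frac{eq}{kp}\Big)^k\le\Big(\frac{e^{1.01}}{100}\Big)^k<0.03.$$

The success probability is therefore at most $0.19+2^{-3k/4}<2/3$. By averaging, $R>q=\Omega(dt)$. ∎

## 7 Discussion

We have shown that the VC dimension controls the advantage of randomized and quantum exact learners. In terms of $d$ and $Q$, the largest possible randomized complexity is $\Theta(dQ^2)$ and the largest possible deterministic complexity is $\Theta(dQ^2\log Q)$, in the range covered by Theorem 12.

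Two gaps remain. First, the worst-case cost of derandomization lies between $dR\log R$ and $dR\log^3R$, and we have not determined the power of the logarithm. The entire gap comes from Lemma 6. Second, the algorithm of Theorem 11 needs the explicit label matrix, and its running time is a polynomial of high degree. It would be interesting to obtain a similar guarantee for implicitly given classes, and to reduce the approximation ratio to $O(d\log D)$.

## Appendix A. Proof of Lemma 6

Let $u=\lceil q/T\rceil$, let $k$ be the least integer with $2^k\ge4T$, and let $\eta=1/(8(6k+1))$. Define schedules by concatenation:

$$\Sigma_0=(\eta/u),\qquad\Sigma_j=\big(\Sigma_{j-1},\ \Sigma_{j-1},\ \eta/(2^ju)\big).$$

We take $\Sigma=\Sigma_k$. Its length is $2^{k+1}-1<16T$. Its weight is $(k+1)2^ku/\eta$, which is $O(q\log^2T)$ because $2^ku\le16q$.

Fix the tree. At each internal node, call the edge to the child $v$ with the larger $|V_v|$ *heavy*, breaking ties arbitrarily, and call the other edge *light*. Crossing a light edge at least halves $|V_v|$.

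For a node $v$ and a labeling $f$, define $\mathrm{next}(v,f)$ by descending from $v$ according to $f$. The descent stops as soon as it has crossed a light edge, has crossed $u$ edges, or is at a leaf. Thus $\mathrm{next}(v,f)$ depends on $f$ only through a set $B(v)$ of at most $u$ points, namely the first $u$ queries on the heavy path from $v$.

A *walk* of length $r$ is a sequence of nodes $\pi=(v_0,\dots,v_r)$. It *fits* $f$ if $v_i=\mathrm{next}(v_{i-1},f)$ for all $i\in[r]$.

**Claim.** *Consider any $\Sigma_j$-forecast and any node $v_0$ that is known at the start. There is a walk $\pi$ from $v_0$, known at the end, such that*

$$|\pi|\le2^j,\qquad\mathbb P[\pi\text{ does not fit }h]\le\eta,\qquad\mathbb E|\pi|\ge2^j(1-3j\eta).$$

The claim does not assume that $h$ reaches $v_0$. We prove it by induction on $j$.

For $j=0$, take $\pi=(v_0,\mathrm{next}(v_0,f_1))$. By (2) and a union bound, $f_1$ agrees with $h$ on $B(v_0)$ with probability at least $1-\eta$.

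For $j\ge1$, the first copy of $\Sigma_{j-1}$ gives a walk $\pi_1$ from $v_0$. Its last node is known at the start of the second copy, which gives a walk $\pi_2$ from that node. Let $\pi'$ be their concatenation, and let $B$ be the union of the sets $B(v)$ over all positions of $\pi'$ but the last. Then $|B|\le2^ju$, and $B$ is known before the last step of $\Sigma_j$. By (2), the last labeling $f$ agrees with $h$ on $B$ with probability at least $1-\eta$.

Let $\pi$ be the longest prefix of $\pi'$ that fits $f$. If $f$ agrees with $h$ on $B$, then $\pi$ fits $h$. If in addition $\pi_1$ and $\pi_2$ fit $h$, then $\pi=\pi'$. Hence

$$\mathbb E|\pi|\ge\mathbb E|\pi_1|+\mathbb E|\pi_2|-3\eta2^j\ge2^j(1-3j\eta),$$

which proves the claim.

Apply the claim with $j=k$, starting at the root, and let $v$ be the last node of $\pi$. Since $2T\le2^{k-1}$, Markov's inequality for $2^k-|\pi|$ gives $\mathbb P[|\pi|<2T]\le6k\eta$. Thus, with probability at least $1-(6k+1)\eta=7/8$, the walk fits $h$ and has length at least $2T$.

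On this event $h\in V_v$. Suppose that $v$ is not a leaf. Then every step of $\pi$ crossed a light edge or crossed $u$ edges. Fewer than $T$ steps crossed $u$ edges, because $Tu\ge q$. At least $T$ light edges were therefore crossed, so $v$ has depth at least $T$ and $|V_v|\le2^{-T}|V|$. ∎

## Appendix B. Proof of Lemma 7

For a vector $\psi$, let $\psi^x$ be its component with query register $x$. Then

$$\|(O_h-O_f)\psi\|^2\le4\sum_{x:f(x)\ne h(x)}\|\psi^x\|^2.$$

By (2) and Jensen's inequality, every $\mathcal F_{i-1}$-measurable vector $\psi$ therefore satisfies

$$\mathbb E\|(O_h-O_{f_i})\psi\|\le2\sqrt{\epsilon_i}\;\mathbb E\|\psi\|.\tag{4}$$

Fix unitaries $U_1,\dots,U_s$. For a sequence of vectors $y=(y_0,\dots,y_s)$, write $\|y\|_1=\sum_t\|y_t\|$ and $\|y\|_\infty=\max_t\|y_t\|$. For a labeling $f$, define the linear map $\Lambda_f$ by

$$(\Lambda_fy)_0=y_0,\qquad(\Lambda_fy)_t=y_t-U_tO_fy_{t-1}\quad(1\le t\le s).$$

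Unitarity gives $\|y_t\|\le\|(\Lambda_fy)_t\|+\|y_{t-1}\|$, and hence

$$\|y\|_\infty\le\|\Lambda_fy\|_1.\tag{5}$$

**Definition 13.** A schedule $\Gamma$ is *$(s,\delta)$-solving* if the following holds for all unitaries $U_1,\dots,U_s$ and every $\Gamma$-forecast. For every sequence $b=(b_0,\dots,b_s)$ that is known at the start, there is a sequence $y$, known at the end, with

$$\mathbb E\|b-\Lambda_hy\|_1\le\delta\,\mathbb E\|b\|_1.$$

By (5), such a sequence also satisfies

$$\mathbb E\|y\|_\infty\le(1+\delta)\,\mathbb E\|b\|_1.\tag{6}$$

The one-step schedule $(1/64)$ is $(1,1/4)$-solving. Indeed, take $y_0=b_0$ and $y_1=b_1+U_1O_{f_1}b_0$. Then $b-\Lambda_hy=(0,\,U_1(O_h-O_{f_1})b_0)$, and (4) applies. The next two lemmas reduce the error and extend the horizon.

**Lemma 14.** *If $\Gamma$ is $(s,1/4)$-solving, then eight consecutive copies of $(\Gamma,(1280s)^{-2})$ form an $(s,1/128)$-solving schedule.*

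*Proof.* Let $r^0=b$. In copy $j$, use $\Gamma$ with right-hand side $r^{j-1}$ to obtain a sequence $y^j$. Let $f$ be the labeling in the last step of this copy, and set

$$r^j=r^{j-1}-\Lambda_fy^j,\qquad e^j=(\Lambda_f-\Lambda_h)y^j.$$

The sequence $r^j$ is known at the start of the next copy, as required. Since $y^j$ is known before the step that produces $f$, inequalities (4) and (6) give

$$\mathbb E\|e^j\|_1\le s\cdot\frac2{1280s}\cdot\frac54\,\mathbb E\|r^{j-1}\|_1=\frac1{512}\,\mathbb E\|r^{j-1}\|_1.$$

Moreover, $r^j=(r^{j-1}-\Lambda_hy^j)-e^j$. Therefore

$$\mathbb E\|r^j\|_1\le\Big(\frac14+\frac1{512}\Big)\mathbb E\|r^{j-1}\|_1\le\frac12\,\mathbb E\|r^{j-1}\|_1.$$

Let $y=\sum_{j=1}^8y^j$. Telescoping gives $b-\Lambda_hy=r^8+\sum_je^j$. The expected norm of this sequence is at most $(2^{-8}+2/512)\,\mathbb E\|b\|_1=\mathbb E\|b\|_1/128$. ∎

**Lemma 15.** *If $\Gamma'$ is $(s,1/128)$-solving, then sixteen consecutive copies of $\Gamma'$ form a $(16s,1/4)$-solving schedule.*

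*Proof.* Let $\delta=1/128$. For $i=0,\dots,15$, use copy $i$ with the unitaries $U_{is+1},\dots,U_{is+s}$ and the right-hand side $b^i$ defined by

$$b^i_t=b_{is+t}\quad(1\le t\le s),\qquad b^0_0=b_0,\qquad b^i_0=y^{i-1}_s\quad(i\ge1).$$

Here $y^i$ is the sequence obtained from copy $i$, so $b^i$ is known at the start of that copy. Let $\rho^i=b^i-\Lambda^{(i)}_hy^i$, where $\Lambda^{(i)}_h$ is the map for these unitaries. By (6) and induction on $i$,

$$\mathbb E\|b^i\|_1\le(1+\delta)^i\sum_{t\le(i+1)s}\mathbb E\|b_t\|\le(1+\delta)^i\,\mathbb E\|b\|_1.$$

Define $y_{is+t}=y^i_t$ for $0\le t<s$, and $y_{16s}=y^{15}_s$. At an index $is$ with $1\le i\le15$,

$$(b-\Lambda_hy)_{is}=b_{is}-y^i_0+U_{is}O_hy^{i-1}_{s-1}=\rho^{i-1}_s+\rho^i_0.$$

Every other entry of $b-\Lambda_hy$ equals the corresponding entry of a single $\rho^i$. Consequently,

$$\mathbb E\|b-\Lambda_hy\|_1\le\sum_{i=0}^{15}\delta(1+\delta)^i\,\mathbb E\|b\|_1\le(e^{1/8}-1)\,\mathbb E\|b\|_1\le\frac14\,\mathbb E\|b\|_1.\qquad∎$$

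*Proof (of Lemma 7).* Let $\Gamma_0=(1/64)$. Obtain $\Gamma_j'$ from $\Gamma_j$ by Lemma 14 with $s=16^j$, and obtain $\Gamma_{j+1}$ from $\Gamma_j'$ by Lemma 15. With $C=1280^2$,

$$\|\Gamma'_j\|=8\big(\|\Gamma_j\|+C\cdot256^j\big),\qquad\|\Gamma_{j+1}\|=16\|\Gamma_j'\|.$$

By induction, $\|\Gamma_j\|\le C\cdot256^j$ and $\|\Gamma_j'\|\le16C\cdot256^j$. Choose $j$ so that $q\le s=16^j<16q$, and let $\Sigma=\Gamma'_j$. This schedule has weight $O(q^2)$ and is $(s,1/128)$-solving.

Pad the quantum learner with dummy queries so that it makes exactly $s$ queries. Its sequence of states $\psi=(\psi_0,\dots,\psi_s)$ on the target $h$ satisfies $\Lambda_h\psi=b$, where $b=(\psi_0,0,\dots,0)$. Let $y$ be the sequence that Definition 13 provides for this $b$. By (5),

$$\mathbb E\|\psi_s-y_s\|\le\mathbb E\|b-\Lambda_hy\|_1\le1/128.$$

By Markov's inequality, $\|\psi_s-y_s\|<1/10$ with probability at least $1-10/128>7/8$.

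Let $\Pi_z$ be the projection associated with the output $z$. Our guess is a value $z$ that maximizes $\|\Pi_zy_s\|$, and it is known at the end. Since the learner succeeds with probability at least $2/3$, we have $\|\Pi_{F(h)}\psi_s\|\ge\sqrt{2/3}$, and $\|\Pi_z\psi_s\|\le\sqrt{1/3}$ for every other $z$. These two values differ by more than $1/5$. The guess therefore equals $F(h)$ whenever $\|\psi_s-y_s\|<1/10$. ∎
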